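\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}{\operatorname{I}}

\begin{document}

\title{\textbf{On the critical size of outliers for the oracle property in sparse high-dimensional linear regression models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Redescending losses, such as the one based on R\'enyi's pseudodistance, are used in sparse regression because they are expected to ignore large outliers. We determine how large a fixed fraction of mean-shift outliers must be for the oracle property to be attainable. For errors that follow a known, regular scale mixture of normals, the critical size is a logarithmic integral of the characteristic function. It therefore depends on the smoothness of the error density rather than on its tails. It is $(2/\pi)\sqrt{\log n}$ for normal errors, of order $\log\log n$ for Student and logistic errors, and bounded for Laplace errors. Classical redescending estimators need at least $\sqrt{\log n}$ in the normal case and a power of $n$ in the Student case. Above the critical size a polynomial-time estimator has the oracle property under nonpolynomial dimensionality. Below it, no estimator is root-$n$ consistent. For normal errors the variance may be unknown, and we also find the minimax exponent at every subcritical size, which follows the semicircle law.
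\end{abstract}

\section{Introduction}

Let $(\X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the linear regression model (LRM) with mean-shift outliers
\begin{equation}\label{model}
Y=\X^T\bb_0+\sigma_0(U+\gamma).
\end{equation}
The vector $\bb_0\in\mathbb{R}^p$ has support $\cS$, with $|\cS|\le s$. The shift $\gamma$ is zero for a regular observation and may depend on $\X$. The error $U$ has density $f$ and is independent of $(\X,\gamma)$. We assume $p\ge n$ and
\[
r=\sqrt{s\log p/n}\longrightarrow0,
\]
which allows nonpolynomial dimensionality. Without outliers, $\sigma_0r$ is the familiar minimax rate (Raskutti et al., 2011). An estimator has the oracle property (Fan and Li, 2001) if it selects $\cS$ with probability tending to one and is asymptotically normal, at the root-$n$ rate, on $\cS$.

Castilla et al.\ (2020) combined the loss based on R\'enyi's pseudodistance (RP) with nonconcave penalties and studied the oracle property for normal errors without outliers. Their simulations, however, shift the responses or the covariates of $10\%$ of the observations, and the estimator behaves almost as it does on clean data. Both schemes are instances of (\ref{model}), since adding $\boldsymbol a$ to the covariates produces the shift $\gamma=-\boldsymbol a^T\bb_0/\sigma_0$. The usual explanation is that the outliers lie far in the tail of the model density. This is also the standing assumption for the $\gamma$-divergence, which gives the same loss (Fujisawa and Eguchi, 2008; Kawashima and Fujisawa, 2017). It leaves open a basic question: \emph{how far must a fixed fraction of outliers be for the oracle property to survive?}

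Earlier work deals with two extremes. When nothing is assumed about the sizes, the bounds for convex methods contain a term of the order of the outlier fraction (Dalalyan and Thompson, 2019). In location problems, Fourier and polynomial methods restore consistency, but for normal errors only at logarithmic rates (Cai and Jin, 2010; Carpentier et al., 2021; Kotekal and Gao, 2025). Diakonikolas et al.\ (2026b) treat unrestricted shifts for general error laws in terms of the characteristic function. Diakonikolas et al.\ (2026a) obtain optimal rates and computational barriers when the contaminated responses are arbitrary. At the other extreme, very large shifts can be detected or downweighted; see She and Owen (2011), Fan et al.\ (2018), Kong et al.\ (2018) and, for a loss of RP type, Hammouda et al.\ (2024). To our knowledge the transition between the two regimes has not been located.

In this paper we locate it. Let $\varphi$ be the characteristic function of $U$. The critical size for an accuracy $\rho$ is
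\begin{equation}\label{crit}
\Delta^*(\rho)=\frac1\pi\int_{-\infty}^{\infty}\frac{\min\{\log(1/\varphi(t)),\,\log(1/\rho)\}}{1+t^2}\,dt .
\end{equation}
The value $\rho=r$ gives the threshold for the minimax rate (Theorem \ref{thmrate}), and $\rho=n^{-1/2}$ gives the threshold for the oracle property (Theorem \ref{thmoracle}). For normal errors we also find the exact exponent of the minimax error below the threshold (Theorem \ref{thmnormal}). Outliers of the critical size overlap heavily with the regular observations, so that downweighting cannot remove their effect. Our estimator cancels it on average, by a score under which the errors act as if they were bounded by about $\Delta^*$. The longer proofs are in the Appendix.

\section{The proposed method in sparse high-dimensional LRM}

\subsection{The contamination model}

The error is a scale mixture of normals, $U=\sqrt S\,Z$, with $S>0$ independent of $Z\sim\mathcal N(0,1)$. This covers the normal, Student, logistic and Laplace laws (Andrews and Mallows, 1974). Write
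\[
\varphi=e^{-Q},\qquad Q_\rho=\min\{Q,\log(1/\rho)\},\qquad W_\rho=e^{-Q_\rho}=\max\{\varphi,\rho\}.
\]
The function $Q$ is even and increases to infinity on $[0,\infty)$. Since Laplace transforms are log-convex, $Q(\sqrt w)$ is concave in $w$. Hence
\begin{equation}\label{Q}
Q(t)\le Q(1)(1+t^2),\qquad Q'(t)\le2Q(t)/t\qquad(t>0).
\end{equation}
The density $f$ is known. The scale $\sigma_0$ is known, except for normal errors. Fix $\varepsilon\in(0,1/2)$ and $\kappa\ge2/(1-2\varepsilon)$, and consider the following conditions, in which $\bu$ is any unit vector.

\begin{enumerate}
\item[(A1)] $\E\exp\{(\X^T\bu)^2/\kappa^2\}\le2$.
\item[(A2)] $\Pr(\gamma\ne0)\le\varepsilon$ and $\E\big[|\X^T\bu|\{\I(\gamma=0)-\I(\gamma\ne0)\}\big]\ge1/\kappa$.
\item[(A3)] The conditional law of $\gamma$ given $\X$, restricted to $(-\Delta,\Delta)$, is symmetric.
\end{enumerate}

\begin{definition}
$\cM(\Delta)$ is the class of models (\ref{model}) satisfying (A1)--(A3). $\cM_0(\Delta)$ is the subclass in which $\gamma=0$ or $|\gamma|\ge\Delta$ almost surely.
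\end{definition}

Condition (A2) says that the regular observations are a majority in every direction. For well-conditioned centred normal designs it holds, for a suitable $\kappa$, if $\Pr(\gamma\ne0\mid\X)\le\varepsilon$. For such designs it also holds under arbitrary dependence on $\X$ if $\varepsilon<0.239$ (cf.\ Karmalkar and Price, 2019). Condition (A3) is the mean-shift version of the classical model of Collins (1976). Symmetric shifts cause no bias and may have any size, while shifts beyond $\Delta$ are arbitrary.

The size $\Delta$ may depend on $n$, and our positive results hold along every sequence of models in $\cM(\Delta)$. The constants $c,C>0$ depend only on $f,\varepsilon,\kappa$ and the fixed parameters of each statement. We write $\|\cdot\|$ for the Euclidean or $L^2$ norm, and $\widehat g(t)=\int g(x)e^{itx}dx$.

\subsection{Bounded substitutes for the error}

We seek a random variable $V$ with the smallest possible range whose characteristic function is dominated by $W_\rho$. This is a quantitative form of the multiplier problem of Ingham (1934) and Beurling and Malliavin (1962), in which logarithmic integrals are classical. We use products of the Chebyshev-type functions of van der Maas (1954). Define
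\begin{equation}\label{Ups}
\Upsilon(b)=\frac4\pi\int_0^b\sqrt{1-x^2}\,dx=\frac2\pi\Big(\arcsin b+b\sqrt{1-b^2}\Big),\qquad0\le b\le1 .
\end{equation}

\begin{proposition}\label{propsemi}
Fix $b\in(0,1)$. For $T\ge2$ put $D=2bT/\pi$, $N=\lceil T\rceil$, $d=D/N$, $\tau_j^2=T^2-(\pi jd/2)^2$ and
\[
R(t)=\prod_{j=1}^N\frac{\cosh\big(d\sqrt{\tau_j^2-t^2}\big)}{\cosh(d\tau_j)} .
\]
Then $R$ is the characteristic function of a symmetric variable with values in $[-D,D]$, and
\begin{equation}\label{R1}
|R(t)|\le\exp\big\{(T^2-t^2)_+/2-\Upsilon(b)T^2/2+2T\big\}.
\end{equation}
Its variance $A_T$ tends to $A=(2/\pi)\arcsin b$ as $T\to\infty$. For all large $T$,
\begin{equation}\label{R2}
|R(t)|\le\exp\{-A_T\min(t^2,T^2)/2\},\qquad t\in\mathbb R .
\end{equation}
\end{proposition}

\begin{theorem}\label{thmsub}
For every $\eta>0$ there is a constant $M$ with the following property. For every $\rho\in(0,1)$ there is a symmetric variable $V$, with characteristic function $R$, such that
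\[
|V|\le(1+\eta)\Delta^*(\rho),\qquad \E V^2\le2Q(1),\qquad |R|\le MW_\rho .
\]
If $U\sim\mathcal N(0,1)$, then $V$ converges in law to $U$ as $\rho\to0$.
\end{theorem}

\subsection{The proposed estimation procedure}

Let $K$ be a large constant, depending only on $f,\varepsilon,\kappa$. Fix an odd, infinitely differentiable function $\psi_0$, supported in some interval $[-K_1,K_1]$, with
\[
\psi_0(u)=u\quad\text{for }|u|\le K,\qquad -1/K\le\psi_0'\le1 .
\]
Given $\rho$ and a symmetric $V$ with characteristic function $R$, define the \emph{corrected score}
\begin{equation}\label{score}
\psi(u)=\frac1{2\pi}\int_{\{\varphi>\rho\}}\widehat\psi_0(t)\,\frac{R(t)}{\varphi(t)}\,e^{-itu}\,dt .
\end{equation}
Division by $\varphi$ is the deconvolution device of Stefanski and Carroll (1990). The factor $R$ prevents the usual explosion of the variance. The \emph{corrected redescending estimator} (CRE) is the sparse approximate solution of
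\begin{equation}\label{ee}
\sum_{i=1}^n\X_i\,\psi\big((Y_i-\X_i^T\bb)/\widehat\sigma\big)=\boldsymbol0
\end{equation}
computed in Section \ref{secalg}. Here $\widehat\sigma=\sigma_0$ when the scale is known.

\section{Influence of a shift}

Under (\ref{model}), the influence of a shift $a$ on an estimating equation with score $\psi$ is measured by $F_\psi(a)=\E\psi(a+U)$. For normal errors, the RP score $\psi(u)=ue^{-\alpha u^2/2}$ gives
\begin{equation}\label{RP}
F_\psi(a)=(1+\alpha)^{-3/2}\,a\exp\Big\{-\frac{\alpha a^2}{2(1+\alpha)}\Big\}.
\end{equation}

\begin{proposition}\label{propclass}
Let $\psi\not\equiv0$ be a fixed odd score, nonnegative on $(0,\infty)$, with $\psi$, $\psi'$ and $u\psi'(u)$ bounded. Let $\X\sim\mathcal N(\boldsymbol0,\boldsymbol I_p)$, let $\cS\ni1$ be fixed, and let $\Delta\ge1$. Given $\X$, let $\gamma=\Delta\operatorname{sgn}(X_1)$ with probability $\varepsilon$, and $\gamma=0$ otherwise. Suppose that $(\widehat\bb,\widehat\sigma)$ is root-$n$ consistent and that, with probability tending to one, $\widehat\bb$ is supported on $\cS$ and solves the first equation in (\ref{ee}). Then $F_\psi(\Delta)=O(n^{-1/2})$. Consequently $\Delta\to\infty$ and, for some fixed $u_0>0$,
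\[
f(\Delta-u_0)-f(\Delta+u_0)=O(n^{-1/2}).
\]
\end{proposition}

\begin{proof}
The bounds on $\psi'$ and $u\psi'$ give $n^{-1}\sum_iX_{i1}\psi(U_i+\gamma_i)=O_P(n^{-1/2})$. This average has mean $\varepsilon\sqrt{2/\pi}\,F_\psi(\Delta)$ and variance $O(1/n)$, which proves the first claim. Next,
\[
F_\psi(\Delta)=\int_0^\infty\psi(u)\{f(\Delta-u)-f(\Delta+u)\}\,du .
\]
The term in braces is positive, so $F_\psi$ is positive and continuous on $[1,\infty)$, and $\Delta\to\infty$. Finally, restrict the integral to an interval $[u_0,u_1]$ on which $\psi>0$.
\end{proof}

\medskip
The proposition applies to the RP estimator with the SCAD or MCP penalty, because these penalties are flat at large coefficients. By (\ref{RP}), for normal errors that estimator needs $\Delta^2\ge(1+1/\alpha-o(1))\log n$. The corrected score behaves differently.

\begin{proposition}\label{propscore}
If $|R|\le MW_\rho$, the score (\ref{score}) satisfies $\|\psi^{(j)}\|_\infty\le CM$ for $j=0,1,2$, and
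\[
\sup_a\big|\E\psi^{(j)}(a+U)-\E\psi_0^{(j)}(a+V)\big|\le CM\rho,\qquad j=0,1 .
\]
\end{proposition}

\begin{proof}
The function $\widehat\psi_0$ decreases rapidly and $|R/\varphi|\le M$ on $\{\varphi>\rho\}$, which gives the first claim. By Fubini's theorem the difference in the second claim is at most $(2\pi)^{-1}\int_{\{\varphi\le\rho\}}|t|^j|\widehat\psi_0R|\,dt$, and $|R|\le M\rho$ on this set.
\end{proof}

\medskip
In particular $F_\psi(a)=O(M\rho)$ for $|a|\ge K_1+\sup|V|$, however heavy the tails of $U$ are.

\section{Asymptotic properties of the CRE}

The lower bounds use a regularity condition, which holds in all the examples of Section \ref{secex}.

\begin{enumerate}
\item[(A4)] $Q(t)=O(|t|)$ as $t\to0$, and $\varphi(t)=O(t^{-2})$ as $t\to\infty$.
\end{enumerate}

We call an error $\theta_n$ \emph{unavoidable} in a class if, for all large $n$ and every estimator, some model in the class has $\Pr(\|\widehat\bb-\bb_0\|\ge\sigma_0\theta_n)\ge1/3$. The estimator may know $\sigma_0$ and may use unlimited computation. Our unfavourable models all have $\X\sim\mathcal N(\boldsymbol0,\boldsymbol I_p)$ and $\Pr(\gamma\neq0\mid\X)\le\varepsilon$.

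\begin{theorem}\label{thmrate}
Fix $\eta\in(0,1)$.
\begin{enumerate}
\item If $\Delta\ge(1+\eta)\Delta^*(r)+K_1$, the CRE with $\rho=r$ satisfies $\|\widehat\bb-\bb_0\|\le C\sigma_0r$ in $\cM(\Delta)$, with probability tending to one.
\item Assume (A4), $s\le\sqrt p$ and $\Delta^*(r)\to\infty$. If $\Delta\le(1-\eta)\Delta^*(r)$, the error $r\exp\{c\Delta^*(r)^{3/2}\}$ is unavoidable in $\cM(\Delta)$. If $\log f(y)=o(y^{3/2})$ as $y\to\infty$, it is also unavoidable in $\cM_0(\Delta)$.
\end{enumerate}
\end{theorem}

Thus, under (A4) and $s\le\sqrt p$, some size $\Delta$ not depending on $n$ preserves the rate $r$ if and only if $\int Q(t)(1+t^2)^{-1}dt<\infty$.

For the oracle property, let $\widetilde\bb$ be the CRE refitted on $\widehat\cS=\{j:|\widehat\beta_j|>\lambda_n\}$. With $e=(Y-\X^T\bb_0)/\widehat\sigma$ and $\widehat\sigma$ held fixed, define
\[
\bJ_n=\E[\psi'(e)\X_\cS\X_\cS^T],\qquad\boldsymbol\Omega_n=\E[\psi(e)^2\X_\cS\X_\cS^T].
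\]

\begin{theorem}\label{thmoracle}
Fix $\eta\in(0,1)$ and write $\Delta_n^*=\Delta^*(n^{-1/2})$.
\begin{enumerate}
\item Let $\Delta\ge(1+\eta)\Delta^*_n+K_1$, $s\log n=o(\sqrt n)$ and $\sigma_0r\ll\lambda_n\ll\min_{j\in\cS}|\beta_{0j}|$. Take $\rho=n^{-1/2}/\log n$. Then in $\cM(\Delta)$ we have $\Pr(\widehat\cS=\cS)\to1$. The eigenvalues of $\bJ_n$ and $\boldsymbol\Omega_n$ lie in $[c,C]$ for large $n$, and for any unit vectors $\boldsymbol a_n$,
\[
\sqrt n\,\boldsymbol a_n^T\boldsymbol\Omega_n^{-1/2}\bJ_n(\widetilde\bb_\cS-\bb_{0\cS})/\widehat\sigma\ \overset{L}{\longrightarrow}\ \mathcal N(0,1).
\]
\item Assume (A4), $\Delta_n^*\to\infty$ and $\Delta\le(1-\eta)\Delta_n^*$. Then the error $n^{-1/2}\exp\{c(\Delta_n^*)^{3/2}\}$ is unavoidable in $\cM(\Delta)$, even if $\cS$ and all coefficients but one are known. If $\log f(y)=o(y^{3/2})$, the same holds in $\cM_0(\Delta)$.
\end{enumerate}
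\end{theorem}

For normal errors, $\Delta^*(\rho)\sim(2/\pi)\sqrt{2\log(1/\rho)}$. This is the setting of the RP estimator, and here we can say more.

\begin{theorem}\label{thmnormal}
Let $U\sim\mathcal N(0,1)$, let $\sigma_0$ be unknown, and let $\widehat\sigma$ be given by Algorithm 2.
\begin{enumerate}
\item The first parts of Theorems \ref{thmrate} and \ref{thmoracle} remain true, the eigenvalue bounds holding with probability tending to one. In $\cM_0(\Delta)$, the asymptotic efficiency of $\widetilde\bb$ relative to least squares on the true support and the regular observations is $\{\E\psi_0'(U)\}^2/\E\psi_0(U)^2$. This tends to one as $K\to\infty$.
\item Let $s\le\sqrt p$ and $\Delta/\Delta^*(r)\to b\in(0,1)$. Then the minimax error in $\cM(\Delta)$ is
\[
\sigma_0\,r^{\Upsilon(b)+o(1)} .
\]
That is, for every $\eta>0$ a CRE has error at most $\sigma_0r^{\Upsilon(b)-\eta}$ with probability tending to one, and the error $r^{\Upsilon(b)+\eta}$ is unavoidable.
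\item If $s\le\sqrt p$ and $\Delta\le0.58\sqrt{2\log(1/r)}$, an error $r^{1-c}$ is unavoidable even in $\cM_0(\Delta)$. The same holds for a single unknown coefficient with $n^{-1/2}$ in place of $r$.
\end{enumerate}
\end{theorem}

\begin{remark}
For normal errors above the threshold, $\psi\to\psi_0$ uniformly. A vanishing correction therefore lowers the required size from $\sqrt{\log n}$ to $(2/\pi)\sqrt{\log n}$, at no cost in efficiency.
\end{remark}

\section{Computational Algorithm}\label{secalg}

We use iterative hard thresholding with an enlarged sparsity level, as in Jain et al.\ (2014). Let $k=\lceil(1+64\kappa^8)s\rceil$, and let $\mathcal H_k$ keep the $k$ entries of largest absolute value.

\medskip
\noindent\textbf{Algorithm 1.} (Computation of the CRE)
\begin{enumerate}
\item Minimize $n^{-1}\sum_i|Y_i-\X_i^T\bb|+\sqrt{r/s}\,\|\bb\|_1$, and apply $\mathcal H_k$ to obtain $\bb^{(0)}$.
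\item For $m=0,\dots,n-1$ compute
\begin{equation}\label{iter}
\bb^{(m+1)}=\mathcal H_k\Big(\bb^{(m)}+\frac{\widehat\sigma}{\kappa^2n}\sum_{i=1}^n\X_i\,\psi\big((Y_i-\X_i^T\bb^{(m)})/\widehat\sigma\big)\Big),
\end{equation}
and set $\widehat\bb=\bb^{(n)}$.
\item To obtain $\widetilde\bb$, run $2n$ further steps from $\widehat\bb_{\widehat\cS}$, using only the covariates in $\widehat\cS$.
\end{enumerate}

The cost is one linear program and $O(n)$ gradient steps. The score is a one-dimensional integral that does not depend on the data.

\begin{proposition}\label{propiter}
Let $\widehat\sigma=1$ and $Y=\X^T\bb_0+U+\gamma$, where (A1)--(A3) hold, $p$ is arbitrary, and $U$ is any variable independent of $(\X,\gamma)$. Suppose that a score $\psi$ and a symmetric variable $V$ satisfy
\begin{gather*}
\max_{j\le2}\|\psi^{(j)}\|_\infty\le M,\qquad\max_{j\le1}\sup_a|\E\psi^{(j)}(a+U)-\E\psi_0^{(j)}(a+V)|\le\xi,\\
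\E V^2\le C_1,\qquad\Pr(|V|>\Delta-K_1)\le\xi .
\end{gather*}
Let $\bar p=\max(p,n)$ and $\bar r=\sqrt{s\log\bar p/n}$. Assume that $M\geq1$, that $M\bar r+\xi\to0$, and that $K$ is large enough in terms of $\kappa$ and $C_1$. Then, with probability tending to one, every $k$-sparse start with $\|\bb^{(0)}-\bb_0\|\le C_1$ gives
\[
\|\bb^{(m)}-\bb_0\|\le C_1\big(1-\tfrac1{8\kappa^4}\big)^m+C(M\bar r+\xi)\qquad\text{for all }m .
\]
\end{proposition}

\noindent\textbf{Algorithm 2.} (Pilot scale for normal errors) Put $\Lambda=\log(1/r)$. Set aside four subsamples of size $n_1=\lceil rn\rceil$, one for each step below. Algorithm 1 then uses the remaining observations.
\begin{enumerate}
\item Compute $\bb^{(0)}$ as in Algorithm 1, with the tuning for sample size $n_1$.
\item Let $\widetilde\sigma$ be the median absolute residual of $\bb^{(0)}$.
\item Run $n_1$ steps of (\ref{iter}) with score $\psi_0$ and scale $\widetilde\sigma$, obtaining $\bar\bb$.
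\item Let $t_1=\Lambda^{1/4}/\widetilde\sigma$, and let $\bar c$ be the average of $\cos\{t_1(Y_i-\X_i^T\bar\bb)\}$. Return $\widehat\sigma=(1-\Lambda^{-1/4})\sqrt{-2\log\bar c}\,/t_1$, or $\widetilde\sigma$ if $\bar c\notin(0,1)$.
\end{enumerate}

\section{Examples}\label{secex}

Table \ref{tab} compares the size required by Proposition \ref{propclass} with the critical size. For the logistic law, $\varphi(t)=\pi t/\sinh(\pi t)$. For the Student law, $Q(t)\sim\sqrt\nu\,|t|$. Whenever $Q(t)\sim a|t|$, formula (\ref{crit}) gives $\Delta^*(\rho)\sim(2a/\pi)\log\log(1/\rho)$. For the Laplace law, $Q(t)=\log(1+t^2)$.

\begin{table}[h]
\centering
\caption{Size of the outliers for root-$n$ estimation, to first order}\label{tab}
\medskip
\begin{tabular}{l|c|c}
\hline
Error law & Necessary for classical scores & Critical size $\Delta^*(n^{-1/2})$\\
\hline
Normal & $\sqrt{\log n}$ \ \ (RP: $\sqrt{(1+1/\alpha)\log n}$) & $(2/\pi)\sqrt{\log n}$\\
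Logistic & $\frac12\log n$ & $2\log\log n$\\
Student $t_\nu$, $\nu\ge1$ & $c\,n^{1/(2\nu+4)}$ & $(2\sqrt\nu/\pi)\log\log n$\\
Laplace & $\frac12\log n$ & bounded\\
\hline
\end{tabular}
\end{table}

The logistic and Laplace densities have tails of the same order, yet a bounded size suffices only for the Laplace. Cauchy errors tolerate smaller outliers than normal errors do. In the logistic and Student rows the constant is sharp in both $\cM(\Delta)$ and $\cM_0(\Delta)$.

\section{Conclusions}

The assumption that outliers lie in the tail can be replaced by a sharp condition on their size, given by (\ref{crit}). The RP estimator and the other classical redescending estimators do not attain this threshold, while the corrected score attains it in polynomial time.

Some questions remain open. For normal errors in the smaller class $\cM_0(\Delta)$, we have placed the constant only between $0.58$ and $2/\pi\approx0.637$. For other errors we have assumed that the density, including its scale, is known. The results are asymptotic, and the behaviour of the CRE in small samples has not been studied.

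\appendix
\section{Proof of the main results}

\subsection{Proof of Proposition \ref{propsemi}}

We have
\[
\cosh\big(d\sqrt{\tau^2-t^2}\big)=\tfrac12\operatorname{tr}\exp\left\{d\begin{pmatrix}it&0\\0&-it\end{pmatrix}+d\begin{pmatrix}0&\tau\\\tau&0\end{pmatrix}\right\}.
\]
By the Lie product formula, this is a pointwise limit of trigonometric sums with nonnegative coefficients and frequencies in $[-d,d]$. So each factor of $R$ is the characteristic function of a symmetric law on $[-d,d]$.

Put $\tau(x)=\sqrt{T^2-\pi^2x^2/4}$, $h=\tau(D)=T\sqrt{1-b^2}$ and
\[
v(t)=\int_0^D\sqrt{(\tau(x)^2-t^2)_+}\,dx .
\]
The formula for the area of a quarter disc gives
\begin{equation}\label{v}
v(t)\le(T^2-t^2)_+/2,\ \text{ with equality for }|t|\ge h;\qquad v(t)\le v(0)=\Upsilon(b)T^2/2 .
\end{equation}
The integrand decreases in $x$. Hence the numerator of $R$ is at most $e^{v(t)}$ in modulus, and its denominator is at least $2^{-N}e^{v(0)-dT}\ge e^{v(0)-2T}$. This proves (\ref{R1}).

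Differentiation at zero gives $A_T=\sum_jd\tanh(d\tau_j)/\tau_j$. This converges to $\int_0^Ddx/\tau(x)=A$. Since $\log\cosh\sqrt w$ is concave for $w\geq0$, the tangent line bound gives (\ref{R2}) for $|t|\le h$. For $|t|\ge h$, as $A<1$,
\[
v(t)-v(0)+\tfrac A2\min(t^2,T^2)\le v(h)-v(0)+\tfrac A2h^2=\frac{bT^2}\pi\Big(b\arccos b-\sqrt{1-b^2}\Big).
\]
The right side is a negative multiple of $T^2$. For large $T$ it absorbs both $2T$ and $|A_T-A|T^2/2$, which proves (\ref{R2}).

\subsection{Proof of Theorem \ref{thmsub}}

Choose $\eta'>0$ with $(1+\eta')^2\le1+\eta$. In Proposition \ref{propsemi}, fix $b$ close to one and then $T$ large. Multiply the resulting variable by $T$, and put $H=A_TT^2/2$. As $b/A\to1$ when $b\to1$, we obtain a fixed symmetric variable $B$ with
\[
|B|\le(1+\eta')4H/\pi,\qquad\E B^2=2H,\qquad|\E e^{itB}|\le e^{-H\min(t^2,1)} .
\]

The function $g(w)=Q_\rho(\sqrt w)$ is concave, bounded and nondecreasing, with $g(0+)=0$. Therefore $g(w)=\int\min(w,u)\,(-dg'(u))$. Equivalently,
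\[
Q_\rho(t)=\int\min(t^2/x^2,1)\,\nu(dx)
\]
for a finite positive measure $\nu$ on $(0,\infty)$. Choose $x_0\ge1$, independent of $\rho$, such that
\[
\frac1\pi\int\frac{\min(t^2/x^2,1)}{1+t^2}\,dt\ge\frac4{(1+\eta')\pi x}\qquad\text{for }x\ge x_0 .
\]
This is possible because the left side is asymptotic to $4/(\pi x)$. Note that $\nu((0,x_0))\le Q(x_0)$.

Let $\nu'$ be the restriction of $\nu$ to $[x_0,\infty)$. Let $x_1\le x_2\le\cdots$ be its quantiles at the levels $H,2H,\dots$ that are below its total mass. For every nonincreasing $\chi\ge0$,
\[
\int\chi\,d\nu'-H\chi(x_0)\le H\sum_j\chi(x_j)\le\int\chi\,d\nu' .
\]
Put $V=\sum_jB_j/x_j$, with independent copies $B_j$ of $B$. We apply the last display three times.
\begin{itemize}
\item With $\chi(x)=1/x$ it gives $|V|\le(1+\eta')^2\Delta^*(\rho)$.
\item With $\chi(x)=1/x^2$ it gives $\E V^2\le2Q(1)$.
\item With $\chi(x)=\min(t^2/x^2,1)$ it gives $|R(t)|\le e^{H+Q(x_0)}W_\rho(t)$.
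\end{itemize}
For normal errors, $\nu$ is a mass $\log(1/\rho)$ at $\sqrt{2\log(1/\rho)}$, so the last assertion is the central limit theorem.

\subsection{Proof of Proposition \ref{propiter}}

Write $e=U+\gamma$, $\bd=\bb_0-\bb$, $\Psi_n(\bd)=n^{-1}\sum_i\X_i\psi(e_i+\X_i^T\bd)$ and $\Psi=\E\Psi_n$. Let $\|\bd\|\le C_1$.

\emph{The population map.} The function $F(a)=\E\psi_0(a+V)$ is odd, and $|F(a)|\le C\xi$ for $|a|\ge\Delta$. By (A3), $|\E[F(\gamma)\mid\X]|\le C\xi$. Therefore, in Euclidean norm,
\begin{equation}\label{pop}
\Psi(\bd)=\bJ(\bd)\bd+O(\xi),\qquad\bJ(\bd)=\E\Big[\X\X^T\int_0^1F'(\gamma+x\X^T\bd)\,dx\Big].
\end{equation}
For large $K$, Chebyshev's inequality gives $\frac12\I(|a|\le K/2)-1/K\le F'(a)\le1$. For a unit vector $\bu$, conditions (A1) and (A2) give
\[
\E(\X^T\bu)^2\le\kappa^2,\quad\E[(\X^T\bu)^2\I(\gamma=0)]\ge\kappa^{-2},\quad\E[(\X^T\bu)^2\I(|\X^T\bd|>K/2)]\le C'/K,
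\]
where $C'$ depends only on $\kappa$ and $C_1$. So for large $K$ the eigenvalues of $\bJ(\bd)$ lie in $[1/(4\kappa^2),\kappa^2]$.

\emph{The fluctuations.} With probability tending to one,
\begin{equation}\label{emp}
\begin{aligned}
|\bu^T(\Psi_n-\Psi)(\boldsymbol0)|&\le CM\bar r,\\
|\bu^T\{(\Psi_n-\Psi)(\bd)-(\Psi_n-\Psi)(\boldsymbol0)\}|&\le CM(\bar r\|\bd\|+1/n),
\end{aligned}
\end{equation}
for all $2k$-sparse $\bu$ and $\bd$ with $\|\bu\|\le1$ and $\|\bd\|\le C_1$. Indeed, for a fixed pair the summands have subexponential norms at most $CM$ and $CM\|\bd\|$, respectively. Bernstein's inequality and a union bound give (\ref{emp}) on a $\bar p^{-3}$-net, which has at most $\bar p^{Ck}$ points. The summands are Lipschitz in $(\bu,\bd)$, with constants $CM(1+\|\X_i\|^2)$. By Markov's inequality the average of these constants is at most $M\bar p^2$ with probability tending to one. This extends the bounds from the net.

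\emph{Thresholding.} Let $\mathcal I$ be the set of indices kept by $\mathcal H_k(\boldsymbol z)$. Every entry of $\boldsymbol z$ on $\cS\setminus\mathcal I$ is dominated by every entry on $\mathcal I\setminus\cS$. Thus $\|\boldsymbol z_{\cS\setminus\mathcal I}\|^2\le\frac s{k-s}\|(\boldsymbol z-\bb_0)_{\mathcal I\setminus\cS}\|^2$, and
\begin{equation}\label{ht}
\|\mathcal H_k(\boldsymbol z)-\bb_0\|\le\big(1+\tfrac1{8\kappa^4}\big)\|(\boldsymbol z-\bb_0)_{\mathcal I\cup\cS}\| .
\end{equation}
Combining (\ref{pop})--(\ref{ht}),
\[
\|\bd^{(m+1)}\|\le\big(1+\tfrac1{8\kappa^4}\big)\big(1-\tfrac1{4\kappa^4}\big)\|\bd^{(m)}\|+C(M\bar r+\xi).
\]
For large $n$ the iterates stay in the ball of radius $C_1$, and the result follows by induction.

\subsection{Proof of the first parts of Theorems \ref{thmrate} and \ref{thmoracle}}

By equivariance let $\sigma_0=1$.

\emph{The starting point.} Put $\zeta=1$ if $\gamma=0$ and $|U|\le L$, and $\zeta=-1$ otherwise. For a large constant $L$, (A2) gives $\E[\zeta|\X^T\bd|]\ge\|\bd\|/(2\kappa)$. Also $|e+a|-|e|\ge\zeta|a|-2L$ for all $a$. By symmetrization and contraction,
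\[
\sup_{\|\bd\|_1\le1}\Big|\frac1n\sum_i\zeta_i|\X_i^T\bd|-\E[\zeta|\X^T\bd|]\Big|=O_P\big(\sqrt{\log p/n}\big)=o_P\big(\sqrt{r/s}\big).
\]
Compare the objective in Step 1 at its minimizer and at $\bb_0$. With probability tending to one, the error $\bd$ of the minimizer satisfies
\[
\|\bd\|/(2\kappa)-\sqrt{r/s}\,\|\bd\|_1-2L\le\sqrt{r/s}\,\big(2\sqrt s\|\bd\|-\|\bd\|_1\big).
\]
Hence $\|\bd\|\le8\kappa L$, and by (\ref{ht}), $\|\bb^{(0)}-\bb_0\|\le16\kappa L$.

\emph{The rate.} Take $V$ from Theorem \ref{thmsub}, with $\eta/2$ in place of $\eta$. Then $|V|\le\Delta-K_1$. By Proposition \ref{propscore}, we may apply Proposition \ref{propiter} with $M=O(1)$ and $\xi=O(\rho)$. As $\rho\le r$, we obtain $\|\widehat\bb-\bb_0\|\le Cr$ in both theorems. In Theorem \ref{thmoracle} this also gives $\Pr(\widehat\cS=\cS)\to1$.

\emph{Asymptotic normality.} Apply Proposition \ref{propiter} to the model with covariates $\X_\cS$, for which $\bar r^2=s\log n/n=o(n^{-1/2})$. After $n$ refitting steps, and at all later steps, $\|\bd\|\le C\bar r$. For these $\bd$, (\ref{emp}) and Taylor's formula for $\Psi$ give
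\[
\Psi_n(\bd)=\Psi_n(\boldsymbol0)+\bJ_n\bd+O(\bar r^2).
\]
Moreover $\bJ_n=\bJ(\boldsymbol0)+O(\xi)$ in operator norm, so its eigenvalues lie in $[c,C]$. At each step the vector $\bd+\bJ_n^{-1}\Psi_n(\boldsymbol0)$ is multiplied by the strict contraction $\boldsymbol I-\kappa^{-2}\bJ_n$, up to an error $O(\bar r^2)$. After $n$ more steps,
\[
\widetilde\bb_\cS-\bb_{0\cS}=\bJ_n^{-1}\Psi_n(\boldsymbol0)+o_P(n^{-1/2}).
\]
By (\ref{pop}), $\|\E\Psi_n(\boldsymbol0)\|=O(\rho)=o(n^{-1/2})$. The chosen $\rho$ is admissible, since $\Delta^*(\rho^a)\le a\Delta^*(\rho)$ for $a\ge1$ implies $\Delta^*(n^{-1/2}/\log n)\le(1+o(1))\Delta_n^*$.

Next, $C\boldsymbol I\succeq\boldsymbol\Omega_n\succeq\kappa^{-2}\E\psi(U)^2\boldsymbol I$. The scores are bounded together with two derivatives, and $\E\psi'(U)\ge1/4$ for large $n$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence converging locally in $C^1$ to a nonzero function. Since $f>0$, it follows that $\E\psi(U)^2\ge c$. The variables $\boldsymbol a_n^T\boldsymbol\Omega_n^{-1/2}\X_{i\cS}\psi(e_i)$ then have bounded third moments, and Lyapunov's theorem completes the proof.

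\subsection{Two lemmas for the lower bounds}

Let $PW_D$ be the space of Fourier transforms of $L^2$ functions supported in $[-D,D]$. We seek constants $\Theta$ such that
\begin{equation}\label{unc}
\|G\|\le\Theta\,\|G/W_\rho\|\qquad\text{for all }G\in PW_D .
\end{equation}
Necessarily $\Theta\ge\rho$. Let $H^2$ be the Hardy space of the upper half-plane. We use three standard facts. If $G\in PW_D$, then $e^{iDz}G(z)\in H^2$. The $L^2$ norm of an $H^2$ function on a horizontal line is at most its norm on $\mathbb R$. Finally, $H^2$ is orthogonal to its complex conjugate in $L^2(\mathbb R)$.

\begin{lemma}\label{lemunc}
\begin{enumerate}
\item For every $y\ge1$, (\ref{unc}) holds with $\Theta=\exp\{-y(\Delta^*(\rho)-D)+y^3Q(1)\}$.
\item For normal errors, $\rho=e^{-T^2/2}$ and $D\le2bT/\pi$ with $b\in(0,1)$, it holds with $\Theta=\sqrt2\,\rho^{1-\Upsilon(b)}$.
\end{enumerate}
\end{lemma}

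\begin{proof}
1. Let $\mathcal O$ be a bounded analytic function on the upper half-plane such that $\log|\mathcal O|$ is the Poisson integral of $Q_\rho$. The function $Q_\rho$ is even and nondecreasing in $|t|$, so its Poisson integral at height $y$ is smallest at $t=0$. Using (\ref{Q}),
\[
\log|\mathcal O(t+iy)|\ge\frac y\pi\int\frac{Q_\rho(x)}{y^2+x^2}\,dx\ge y\Delta^*(\rho)-\frac{y^3}\pi\int\frac{Q(x)}{(1+x^2)^2}\,dx\ge y\Delta^*(\rho)-y^3Q(1).
\]
The function $e^{iDz}G\,\mathcal O$ lies in $H^2$ and has norm $\|G/W_\rho\|$. Hence $\|G(\cdot+iy)\|\le\Theta\|G/W_\rho\|$. The same bound holds at height $-y$, by considering $G(-z)$. By Plancherel's identity, $2\|G\|^2\le\|G(\cdot+iy)\|^2+\|G(\cdot-iy)\|^2$.

2. We may assume $D=2bT/\pi$. With the notation of (\ref{v}) and the principal square root, let
\[
\Phi(z)=\int_0^D\sqrt{\tau(x)^2-z^2}\,dx,\qquad\operatorname{Im}z>0 .
\]
The identity $2(\operatorname{Re}\sqrt w)^2=|w|+\operatorname{Re}w$ gives $\operatorname{Re}\Phi(z)\ge D\operatorname{Im}z$. Hence $Ge^{-\Phi}\in H^2$. On the real line $\overline G\in PW_D$, so $Ge^{-\overline\Phi}$ is the conjugate of an $H^2$ function. These two functions are orthogonal and have modulus $|G|e^{-v}$. They coincide on $[-h,h]$, where $\Phi$ is real. By (\ref{v}), $e^{-v}=\rho/W_\rho$ for $|t|\ge h$. Therefore
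\[
2\|Ge^{-v}\|^2=\|Ge^{-\Phi}-Ge^{-\overline\Phi}\|^2\le4\int_{|t|>h}|G|^2e^{-2v}\,dt\le4\rho^2\|G/W_\rho\|^2 .
\]
It remains to use $e^{v}\le e^{v(0)}=\rho^{-\Upsilon(b)}$.
\end{proof}

\medskip
The next lemma turns (\ref{unc}) into models that cannot be distinguished. The duality is in the spirit of Donoho and Liu (1991), and matching Fourier transforms at low frequencies follows Cai and Jin (2010).

\begin{lemma}\label{lemlow}
Assume (A4) and $\Gamma=\Delta^*(\rho)\to\infty$. Let (\ref{unc}) hold with $D=\Delta+1$. For some $t_0\ge2$, suppose that
\[
\cE=\Gamma\Theta t_0^{3/2}+\Gamma\Big(\int_{|t|>t_0-1}(1+t^2)(\varphi^2+\varphi'^2)\,dt\Big)^{1/2}\longrightarrow0 .
\]
Put $\ell=\sqrt{8\log(1/\cE)}$. Put $\Xi=D$ for the class $\cM(\Delta)$, and $\Xi=D/f(D/2+1)$ for the class $\cM_0(\Delta)$. If $s\le\sqrt p$, the error
\[
c\,\cE^{-1}\min\{\rho/\ell,\ r/\sqrt\Xi\}
\]
is unavoidable in that class. For a single unknown coefficient the same holds with $n^{-1/2}$ in place of $r$, without the condition $s\le\sqrt p$.
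\end{lemma}

\begin{proof}
Let $\sigma_0=1$.

\emph{Step 1: regularity of the weight.} For $t\ge1$ we have $\pi\Gamma\ge2Q_\rho(t)\int_t^\infty(1+x^2)^{-1}dx\ge Q_\rho(t)/t$. For $t\le1$, (A4) gives $Q(t)/t\le C$. By (\ref{Q}), $Q_\rho$ is therefore $C\Gamma$-Lipschitz. Also $|\varphi'|\le2Qe^{-Q}/|t|\le C\Gamma W_\rho$, since $xe^{-x}$ decreases for $x\ge1$. Consequently
\begin{equation}\label{w}
\Gamma\varphi(t)+|\varphi'(t)|\le C\Gamma\,W_\rho(t+u)\qquad\text{for }|u|\le1/\Gamma .
\end{equation}

\emph{Step 2: cancelling a small translation.} Let $\omega(x)=\sin(x/\Gamma)/(x/\Gamma)$. For $|a|\le1$ put
\[
z_a(t)=\frac{\partial}{\partial a}\frac{e^{iat}}{\omega(a)},\qquad z_a^0=z_a\I(|t|\le t_0).
\]
Then $|z_a(t)|\le C(1+|t|)$. Let $\widehat q_a$ be the orthogonal projection of $z_a^0$, in $L^2(W_\rho^2dt)$, onto the transforms of $L^2$ functions that vanish on $(-D,D)$. The function $q_a$ is real by symmetry and depends continuously on $a$ in $L^2$.

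Put $w_a=z_a^0-\widehat q_a$. The orthogonality relations say that $G=w_aW_\rho^2\in PW_D$. By (\ref{unc}),
\[
\|w_aW_\rho\|^2=\langle z_a^0,G\rangle\le\|z_a^0\|\,\Theta\,\|w_aW_\rho\| .
\]
Since $W_\rho\ge\rho$, $\Theta\ge\rho$ and $\|\omega\|\le C\sqrt\Gamma$, we obtain
\begin{equation}\label{q}
\|w_aW_\rho\|\le C\Theta t_0^{3/2},\qquad\|\omega q_a\|_1\le\|\omega\|\,\|q_a\|\le C\cE/\rho .
\end{equation}
Let $\delta_a$ be the unit mass at $a$, and define
\[
\mu_a=\int_0^a\omega q_x\,dx,\qquad d_a=f*(\delta_a-\delta_0-\mu_a),\qquad Z_a=\int_0^a(z_x-\widehat q_x)\,dx .
\]
Multiplication by $\omega$ averages a Fourier transform, so
\[
\widehat d_a(t)=\varphi(t)\,\frac\Gamma2\int_{-1/\Gamma}^{1/\Gamma}Z_a(t+u)\,du .
\]
Write $z_x-\widehat q_x=w_x+z_x\I(|t|>t_0)$. By (\ref{w}) and (\ref{q}),
\[
\|(\Gamma\varphi+|\varphi'|)Z_a(\cdot+u)\|\le C|a|\cE\qquad\text{for }|u|\le1/\Gamma .
\]
This bounds the $L^2$ norms of both $\widehat d_a$ and its derivative. With $m_a=\int\mu_a=-\int d_a$, Plancherel's identity and the Cauchy--Schwarz inequality give
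\begin{equation}\label{d}
\int(1+y^2)d_a(y)^2dy\le Ca^2\cE^2,\qquad|m_a|\le C|a|\cE .
\end{equation}

\emph{Step 3: the models.} Let $\theta=c_0\cE^{-1}\min\{\rho/\ell,r/\sqrt\Xi\}$ with $c_0$ small, and let $a_0=\ell\theta\le1$. For $|a|\le a_0$ we have $|\mu_a|\le\int_{-a_0}^{a_0}|\omega q_x|dx$. By (\ref{q}) this envelope has integral at most $Cc_0$. So there is a probability density $g_1$, vanishing on $(-D,D)$, with $|\mu_a|\le\varepsilon g_1/4$ for all these $a$. In particular $|m_a|\le\varepsilon/4$.

Let $g_0(x)=D(2x^2)^{-1}\I(|x|\ge D)$. For $\cM_0(\Delta)$ take $g=g_0$. For $\cM(\Delta)$ take $g=g_0/2+\I(|x|<D)/(4D)$. Define the probability measures
\[
\Pi_a=\begin{cases}
(1-\varepsilon)(\delta_a-\mu_a+m_ag_0)+\frac\varepsilon2(g+g_1), & |a|\le a_0,\\
(1-\varepsilon)\delta_a+\frac\varepsilon2(g+g_1), & a_0<|a|\le1,\\
\delta_a, & |a|>1 .
\end{cases}
\]
For a vector $\bb$, let $\X\sim\mathcal N(\boldsymbol0,\boldsymbol I_p)$ and $a=\X^T\bb$, and let $a+\gamma$ have conditional law $\Pi_a$. On $(a-\Delta,a+\Delta)$ this law consists of an atom at $a$ of mass at least $1-\varepsilon$, and a constant density, which is zero when $g=g_0$. Hence the model belongs to the required class.

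\emph{Step 4: the information bound.} The conditional density of $Y$ is $p_a=f*\Pi_a$. We claim that
\[
p_0(y)\ge c/\{\Xi(1+y^2)\}.
\]
For $\cM(\Delta)$ this follows from $g(x)\ge1/\{4D(1+x^2)\}$. For $\cM_0(\Delta)$, recall that $f$ is symmetric and unimodal. Use the atom at zero when $|y|\le D/2$. Use the mass of $g_0$ on $\pm[D,D+1]$ when $D/2<|y|\le D$, and its mass on $\pm[|y|,|y|+1]$ when $|y|>D$.

For $|a|\le a_0$ we have $p_a-p_0=(1-\varepsilon)(d_a+m_af*g_0)$ and $p_0\ge\frac\varepsilon4f*g_0$. So (\ref{d}) gives $\chi^2(p_a,p_0)\le C\Xi a^2\cE^2$. By (A4) and (\ref{Q}), $\varphi$ and $\varphi'$ are bounded and are $O(t^{-2})$. Hence, by Plancherel's identity, $\chi^2(p_a,p_0)\le C\Xi a^2$ in the other two cases. If $\|\bb\|=\theta$, then $a\sim\mathcal N(0,\theta^2)$. The Kullback--Leibler divergence of one observation from the model with $\bb=\boldsymbol0$ is then at most
\[
C\Xi\theta^2\big(\cE^2+e^{-\ell^2/4}\big)\le Cc_0^2r^2 .
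\]
For $s\le\sqrt p$, the Gilbert--Varshamov bound provides $\exp(cs\log p)$ vectors that are $s$-sparse, have norm $\theta$, and are at mutual distances at least $\theta/2$. Since $nr^2=s\log p$, Fano's inequality gives the result for small $c_0$.

For one unknown coefficient, replace $r$ by $n^{-1/2}$ and apply Pinsker's inequality to $\boldsymbol0$ and $(\theta,0,\dots,0)^T$. Any known vector may be added to both.
\end{proof}

\subsection{Proof of the second parts of Theorems \ref{thmrate} and \ref{thmoracle}}

Take $\rho=r$ or $\rho=n^{-1/2}$, respectively. For large $n$, $\Gamma-D\ge\eta\Gamma/2$. In part 1 of Lemma \ref{lemunc}, let $y$ be a small multiple of $\sqrt\Gamma$. This gives (\ref{unc}) with $\Theta=\exp(-c\Gamma^{3/2})$. With $t_0=\Theta^{-1/3}$, the bounds $\varphi,\varphi'=O(t^{-2})$ yield $\cE\le C\Gamma\Theta^{1/6}$. Under the stated hypotheses $\Xi\le\exp\{o(\Gamma^{3/2})\}$ in either class. Lemma \ref{lemlow} now shows that the error $\rho\exp(c'\Gamma^{3/2})$ is unavoidable.

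\subsection{Proof of Theorem \ref{thmnormal}}

\emph{The pilot scale.} In parts 1 and 2 we have $\Delta^2\ge c\Lambda$, $n_1=o(n)$ and $s\log p/n_1\le r$. In each step of Algorithm 2 we condition on the previous subsamples. All the following statements hold with probability tending to one.

Step 1 has error at most $C\sigma_0$, as shown above. A residual in Step 2 is $\sigma_0U$ plus an independent variable, so it lies in $[-\sigma_0/4,\sigma_0/4]$ with probability less than $1/4$. Since $\varepsilon<1/2$, it lies in $[-C\sigma_0,C\sigma_0]$ with probability at least $1/2+c$. Thus $\vartheta=\sigma_0/\widetilde\sigma\in[c,C]$.

In Step 3 we divide the responses by $\widetilde\sigma$ and apply Proposition \ref{propiter} with $\psi=\psi_0$, $V=\vartheta U$, size $\vartheta\Delta$ and $\xi=e^{-\Delta^2/4}$. This gives $\|\bar\bb-\bb_0\|\le\sigma_0r^c$. In Step 4,
\[
\bar c=e^{-t_1^2\sigma_0^2/2}\,\E\cos\big\{t_1\sigma_0\gamma+t_1\X^T(\bb_0-\bar\bb)\big\}+O_P(\sqrt r).
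\]
The expectation lies in $[1-2\varepsilon-o(1),1]$, and the first factor is at least $e^{-C\sqrt\Lambda}\gg\sqrt r$. Hence $-2t_1^{-2}\log\bar c=\sigma_0^2\{1+O(\Lambda^{-1/2})\}$, and
\[
1\le\sigma_0/\widehat\sigma\le1+2\Lambda^{-1/4}.
\]

Now condition on $\widehat\sigma$ and divide the remaining responses by it. Condition (A3) is preserved. The error has the law of $U+\varsigma Z$, with an independent $Z\sim\mathcal N(0,1)$ and $\varsigma\to0$. So the conclusion of Proposition \ref{propscore} holds for this error with $V+\varsigma Z$ in place of $V$. In the applications below, $\Delta-K_1-\sup|V|\ge c\sqrt{\log(1/\rho)}$. Therefore $\Pr(|V+\varsigma Z|>\Delta-K_1)=o(\rho)$, and Proposition \ref{propiter} applies as it does for known $\sigma_0$.

\emph{Part 1.} The earlier proofs use $|V|\le(1+\eta/2)\Delta^*(\rho)$, so the margin just required is available and they carry over. By Theorem \ref{thmsub}, the multiplier $(R/\varphi)\I(\varphi>\rho)$ is bounded and tends to one pointwise. Hence $\psi\to\psi_0$ and $\psi'\to\psi_0'$ uniformly. Let $\boldsymbol\Sigma_0=\E[\X_\cS\X_\cS^T\I(\gamma=0)]$. In $\cM_0(\Delta)$, as $\Delta\to\infty$,
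\[
\bJ_n=\E\psi_0'(U)\,\boldsymbol\Sigma_0+o(1),\qquad\boldsymbol\Omega_n=\E\psi_0(U)^2\,\boldsymbol\Sigma_0+o(1).
\]
Least squares on the regular observations has asymptotic covariance $\sigma_0^2\boldsymbol\Sigma_0^{-1}/n$. This gives the stated efficiency.

\emph{Part 2.} Let $\rho=r=e^{-T^2/2}$ and $0<b'<b<b''<1$. For the upper bound, take $V$ from Proposition \ref{propsemi} with parameter $b'$. Its variance is bounded, and $\Delta-K_1-\sup|V|\ge cT$. By (\ref{R1}), $|R|\le MW_r$ with $M=r^{\Upsilon(b')-1}e^{2T}$. Since $Mr\to0$, Propositions \ref{propscore} and \ref{propiter} give the error $C\sigma_0Mr=\sigma_0r^{\Upsilon(b')+o(1)}$.

For the lower bound, use part 2 of Lemma \ref{lemunc} with $b''$, and Lemma \ref{lemlow} with $t_0=T+1$. Then $\cE=r^{1-\Upsilon(b'')+o(1)}$, while $\ell$ and $\Xi$ are $O(T)$. So an error $r^{\Upsilon(b'')+o(1)}$ is unavoidable. Both $b'$ and $b''$ can be taken arbitrarily close to $b$.

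\emph{Part 3.} The classes grow as $\Delta$ decreases, so let $\Delta=0.58\sqrt{2\log(1/r)}$. In $\cM_0(\Delta)$ we have $\log\Xi\sim\Delta^2/8$. Choose
\[
\rho=r/\sqrt\Xi=r^{1.04205+o(1)},\qquad T=\sqrt{2\log(1/\rho)} .
\]
Then $\pi D/(2T)\to0.29\pi/\sqrt{1.04205}<0.893$. As in part 2, an error $\rho^{\Upsilon(0.893)+o(1)}$ is unavoidable. Since $\Upsilon(0.893)<0.959$ and $1.04205\times0.959<1$, this is at least $r^{1-c}$. The argument for one coefficient is the same.

\end{document}
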